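# CONDITION NUMBER THRESHOLDS OF THE ALTERNATING MINIMIZATION METHOD FOR MATRIX COMPLETION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic method for matrix completion starts from zero and alternates between restoring the observed entries and truncating to rank $r$. We determine how it behaves on $n\times n$ Gaussian matrices of fixed rank with one weak component, when any fixed fraction $q<1$ of the entries is observed. The condition number $\kappa$ has two thresholds. Below about $\sqrt n$, the matrix is recovered in $O(\log n)$ iterations. Between about $\sqrt n$ and $n$, it is still recovered, but in a number of iterations of order $\kappa^4\log^2n/n^2$. For larger $\kappa$ the iterates may tend to infinity, although the rank is correct and the objective never increases. The probability of divergence is $\Phi(-qn/(\kappa\sqrt{2\log n}))+o(1)$, where $\Phi$ is the standard normal distribution function. If the rank is overestimated by one, the method converges to a wrong matrix with probability tending to one.

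## 1. Introduction

The matrix completion problem asks for a matrix $M\in\mathbb R^{n\times n}$ of rank $r$, given its entries on an index set $\Omega$. It arises in collaborative filtering, computer vision and principal component analysis with missing data. Nuclear norm minimization recovers an incoherent $M$ from $nr\,\mathrm{polylog}\,n$ random entries, whatever its condition number $\kappa$ may be [6, 7].

Because the convex program is expensive, one often keeps the rank constraint and solves

$$\min_{W,Z}\ \|W-Z\|_{\rm F}^2\quad\text{s.t.}\quad \mathcal P_\Omega W=\mathcal P_\Omega M,\quad \operatorname{rank}Z\le r, \tag{1.1}$$

where $\mathcal P_\Omega$ sets the entries outside $\Omega$ to zero. Minimizing over $W$ and $Z$ in turn gives

$$Z^0=0,\qquad Z^{k+1}=\Pi\big(Z^k+\mathcal P_\Omega(M-Z^k)\big), \tag{1.2}$$

where $\Pi$ is any best approximation of rank at most $r$. This is Algorithm 1 of Shen and Liu [18] for entry sampling, with subproblems solved globally and no extension step. It is also the fixed-rank form of Hard-Impute [16], and it is singular value projection (SVP) [12] with unit step.

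Shen and Liu prove that the iterates are bounded under a restricted isometry assumption, and they report reliable recovery of well-conditioned Gaussian matrices when the correct rank is supplied. However, the assumption fails as soon as one entry is missing, since a rank-one matrix supported on that entry is invisible. Local convergence of (1.2) is studied in [15, 20]. These results do not tell us whether the iterates started from zero reach $M$, or even stay bounded.

Global guarantees for SVP with step $1/q$, where $q$ is the sampling ratio, need a sample size polynomial in $\kappa$ [8, 13]. The best such bound listed in [5, Table 1] contains the factor $\kappa^4$. Stagewise and multiscale algorithms reduce or remove this dependence [5, 10, 11, 13], but they change the iteration.

On the negative side, Cai, Lu and You [5, Theorem 3.4] show that the spectral estimate $Z^1/q$ needs a factor $\kappa^2$ in the sample size to be accurate. This leaves open whether later iterations repair the error. Low-rank approximation with missing entries can also lack a minimizer, and algorithms can diverge on constructed instances of that kind [9, 19]. Spurious local minima for specially designed instances appear in [21].

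We study random instances that have a unique exact completion, and we follow (1.2) from the first step to its limit. The contributions are:

- We prove that the method diverges to infinity on typical ill-conditioned data, at any fixed sampling ratio, and we find the exact limiting probability of this event.
- We prove recovery for condition numbers almost as large as $n$, roughly the square of the value at which the spectral estimate breaks down. In this range we determine the number of iterations up to constants.
- We identify the wrong limit that the method reaches when the rank is overestimated by one.

For $\kappa=n^a$ the outcome is as follows.

| Exponent | Limiting probability of recovery | Limiting probability of divergence | Iterations, given recovery |
|---|---|---|---|
| $0\le a<1/2$ | $1$ | $0$ | $O(\log n)$ |
| $1/2<a<1$ | $1$ | $0$ | order $n^{4a-2}\log^2n$ |
| $a\ge1$ | $1/2$ | $1/2$ | order $n^{3a-1}\log^{3/2}n$ |

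Section 2 states the theorem and proves deterministic properties of one step. Section 3 analyzes the trajectory on Gaussian data. Section 4 concludes.

## 2. Main result

Fix $r\ge2$ and $q\in(0,1)$. Let $A,B\in\mathbb R^{n\times(r-1)}$ and $u,v\in\mathbb R^n$ have independent standard normal entries, and put

$$M=L+E,\qquad L=AB^\top,\qquad E=\kappa^{-1}uv^\top,\qquad 1\le\kappa\le n^{O(1)}.$$

These are the test matrices of [18] with one component scaled down. Their condition number is $(1+o(1))\kappa$. Each position belongs to $\Omega$ independently with probability $q$.

We write $\|\cdot\|$ for the Frobenius or Euclidean norm and $\|\cdot\|_2$ for the spectral norm. A *line* is a row or a column. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. Let

$$T=\min\{k:\ \|Z^k-M\|\le1/\kappa\}.$$

**THEOREM 2.1.** *There are constants $c,C_0>0$, depending on $r$ and $q$, such that the iterates (1.2) have the following properties.*

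(i) *If $\kappa\le c\sqrt{n/\log n}$, then w.h.p. $Z^k\to M$ and $T=O(\log n)$.*

(ii) *If $\kappa\ge\sqrt n(\log n)^{C_0}$, put*

$$\Lambda=\frac{qn}{\kappa\sqrt{2\log n}},\qquad T_*=\min\Big\{\frac{\kappa^4\log^2n}{n^2},\ \frac{\kappa^3\log^{3/2}n}{n}\Big\}.$$

*Then*

$$\mathbb P(Z^k\to M)=\Phi(\Lambda)+o(1),\qquad \mathbb P(\|Z^k\|\to\infty)=\Phi(-\Lambda)+o(1).$$

*For every $\delta>0$ there is $C_\delta$ such that*

$$\mathbb P\big(Z^k\to M\ \text{and}\ T\notin[T_*/C_\delta,\,C_\delta T_*]\big)\le\delta+o(1).$$

(iii) *If $E$ is replaced by $0$, so that the rank is overestimated by one, then w.h.p. $Z^k$ converges to a matrix that equals $M$ except at the missing entries of one line. On those entries its relative error is $1+o(1)$.*

The incoherence of $M$ is $\mu=O(\log n)$. Hence any high-probability recovery guarantee for (1.2) from $\kappa^a(\mu r\log n)^{O(1)}n$ samples must have $a\ge1$. If it also promises polylogarithmically many iterations at fixed $q$, it must have $a\ge2$.

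We begin with the properties of one step. If $Z$ has column space $U$ and row space $V$, let $\mathcal P_Z^\perp X=P_U^\perp XP_V^\perp$ and $\mathcal P_Z=I-\mathcal P_Z^\perp$. These are the normal and tangent projections at $Z$. Put

$$G=\mathcal P_\Omega(M-Z),\qquad f(Z)=\|G\|^2,\qquad \mathcal H=\mathcal P_\Omega-qI,\qquad \bar q=1-q.$$

A superscript $+$ denotes the value at the next iteration. Part (a) of the next lemma is the local concavity inequality of Barber and Ha [2]; compare [18, Lemma 2.6].

**LEMMA 2.2.** *Let $Z$ have rank $r$, let $\tau=\sigma_r(Z)$, and let $\Delta=\Pi(Z+X)-Z$.*

(a) *If $\operatorname{rank}Z'\le r$, then $\|\mathcal P_Z^\perp Z'\|_*\le\|Z'-Z\|^2/(2\tau)$.*

(b) *If $\|\mathcal P_Z^\perp X\|_2\le(1-b)\tau$ with $b>0$, then $\|\Delta\|\le2\|\mathcal P_ZX\|/b$.*

(c) *If $\|X\|_2\le\tau/2$, then $\|\Delta-\mathcal P_ZX\|\le C_r\|X\|_2\|\mathcal P_ZX\|/\tau$.*

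*Proof.* If $R$ is normal at $Z$ and $\|R\|_2\le\tau$, then $Z$ is a best rank-$r$ approximation of $Z+R$. Hence $2\langle R,Z'-Z\rangle\le\|Z'-Z\|^2$. Maximizing over $R$ gives (a).

From $\|\Delta-X\|\le\|X\|$ and (a) we get $\|\Delta\|^2\le2\|\Delta\|\|\mathcal P_ZX\|+(1-b)\|\Delta\|^2$. This is (b).

For (c), the residual $R=X-\Delta$ is normal at $Z+\Delta$ and satisfies $\|R\|_2\le\|X\|_2$. Thus $Z^\top R=-\Delta^\top R$ and $RZ^\top=-R\Delta^\top$, so $\|\mathcal P_ZR\|\le2\|\Delta\|\|X\|_2/\tau$. Also $\|\mathcal P_Z^\perp\Delta\|\le\|\Delta\|^2/(2\tau)$. Now use $\|\Delta\|\le4\|\mathcal P_ZX\|\le4\sqrt{2r}\|X\|_2$. □

**LEMMA 2.3.** *Let $Z$ have rank $r$ and put $\gamma=\|\mathcal P_ZG\|$. Then $f(Z)-f(Z^+)\ge\gamma^2/2$ and $\|Z^+-Z\|\le2\|G\|$. If $\|G\|\le\sigma_r(Z)/2$, then $\|Z^+-Z\|\le4\gamma$.*

*Proof.* With $W=Z+G$,

$$f(Z^+)\le\|W-Z^+\|^2\le\|W-P_UW\|^2=\|G\|^2-\|P_UG\|^2.$$

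The same holds with $GP_V$, and $\gamma^2\le\|P_UG\|^2+\|GP_V\|^2$. The other claims follow from the triangle inequality and Lemma 2.2(b). □

**PROPOSITION 2.4.** *Suppose that the operator $\mathcal P_M\mathcal H\mathcal P_M$ has norm at most $q/2$. There are $c,C>0$, depending on $r$ and $q$, such that:*

(a) *If $\|Z^k-M\|\le c\sigma_r(M)$, then $\|Z^{k+1}-M\|\le(1-q/5)\|Z^k-M\|$.*

(b) *If $\|\mathcal HM\|_2\le c\sigma_r(M)$, then $\|Z^k-M\|\le C(1-q/5)^k\|M\|$ for all $k$.*

*Proof.* If $Z=(1-t)M+D$, then

$$Z+G=(1-\bar qt)M+\mathcal P_{\Omega^c}D+t\,\mathcal HM.$$

The norm of $\mathcal P_M\mathcal P_{\Omega^c}\mathcal P_M$ is at most $1-q/2$. Suppose that $0\le t\le\bar q$, or that $t=1$ and $D=0$. If $\|D\|+t\|\mathcal HM\|_2$ is a sufficiently small multiple of $\sigma_r(M)$, Lemma 2.2(a),(c) gives

$$\|Z^+-(1-\bar qt)M\|\le(1-q/5)\|D\|+Ct\|\mathcal HM\|_2 .$$

Take $t=0$ for (a). For (b), take $t=\bar q^{\,k}$ and use induction. □

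## 3. Analysis on Gaussian data

When $\kappa$ is large, the first step spends its last singular direction on the sampling noise of a single line. The iteration then learns $L$ except at the missing entries of that line. The error there slowly rotates toward the weak component, keeping its length. After that, one scalar variable decides whether the error shrinks or grows without bound. We treat these stages in order.

### 3.1. Setup

Put

$$K=\sqrt{2\log n},\qquad s=K\sqrt{q\bar qn},\qquad \sigma=n/\kappa,\qquad N=\mathcal HL.$$

Here $s$ is the size of the sampling noise and $\sigma$ is the size of the weak component. The symbols $\lesssim,\asymp,O(\cdot)$ hide constants. The symbols $\prec,O_\prec(\cdot)$ also hide a fixed power of $\log n$. Matrix remainders are measured in the Frobenius norm unless stated otherwise. Statements about random objects hold w.h.p., with deterministic $o(1)$ terms.

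We use three published estimates.

- **Norm bound** [1, Corollary 3.12, Remark 3.13]. Consider a matrix of size at most $n\times n$ with independent centered entries bounded by $b$. If the variances sum to at most $\varsigma^2$ on each line, its spectral norm is $O(\varsigma+b\sqrt{\log n})$ with probability $1-O(n^{-10})$.
- **Tangent space sampling** [6, Theorem 4.1]. Let $U,V$ be fixed subspaces of bounded dimension whose projectors have diagonal entries $\prec1/n$. With probability $1-O(n^{-10})$, we have $|\langle\mathcal HX,Y\rangle|\prec n^{-1/2}\|X\|\|Y\|$ on the space $\{X:P_U^\perp XP_V^\perp=0\}$. Unequal dimensions are handled by enlarging the smaller subspace.
- **Hanson–Wright inequality** [17]. If $x$ has independent centered coordinates of subgaussian norm at most $b$, then
$$\mathbb P\big(|x^\top Rx-\mathbb E\,x^\top Rx|>t\big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{b^4\|R\|^2},\frac t{b^2\|R\|_2}\Big\}\Big).$$

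All entries of $A,B,u,v$ are $O(K)$. The Gram matrices of $[A,u]$ and $[B,v]$ are $nI+O_\prec(\sqrt n)$. Restricted to the observed positions of any one column or row, respectively, they are $qnI+O_\prec(\sqrt n)$. We call these the *Gram estimates*. They give $\sigma_r(M)=(1+o(1))\sigma$. Furthermore,

$$\begin{gathered}\|\mathcal H(xy^\top)\|_2\lesssim\sqrt n\,\|x\|_\infty\|y\|_\infty\quad\text{for all }x,y,\\ \|N\|_2\lesssim s,\qquad\|\mathcal HM\|_2\lesssim s,\qquad\|\mathcal HE\|_2\prec\sigma/\sqrt n,\qquad\|\mathcal P_LN\|=o(s).\end{gathered}\tag{3.1}$$

All but the last bound follow from the norm bound. The last follows from Markov's inequality, because $\mathbb E(\|NP_B\|^2\mid A,B)=q\bar q\sum_{ij}L_{ij}^2(P_B)_{jj}\lesssim n$, and likewise for $P_AN$.

Proposition 2.4(b), tangent space sampling and (3.1) now prove Theorem 2.1(i).

From here on, $\kappa$ is as in (ii). Only finitely many powers of $\log n$ occur below. We choose $C_0$ so large that each of them times $\sigma/s$ is $o(1)$.

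### 3.2. The first iteration

Let $X_1$ denote the first row of $X$, written as a column vector. Let $X_-$ denote $X$ with that row set to zero.

Heavy lines are known to create spurious singular vectors under sparse sampling [14]; see [4] for localization in inhomogeneous random graphs. In our dense setting the cause is the Gaussian tail of the factors.

**LEMMA 3.1.** *Let $W=\mathcal P_\Omega L=qL+N$. There is a line, determined by $(A,B,\Omega)$, with the following properties. After transposing and relabeling so that it is row 1, we have $\|A_1\|=(1+o(1))K$ and*

$$\Pi(W)=qL+e_1N_1^\top+o(s),\qquad \sigma_{r+1}(W)\le(1-cK^{-3})\,\sigma_r(W).$$

*Each of $\sigma_r(W)$, $\|N_1\|$ and $\|N\|_2$ equals $(1+o(1))s$.*

*Proof.* Attach to each line $i$ the corresponding row $a_i$ of $A$ or $B$. Call the line heavy if $\|a_i\|^2>K$, and light otherwise. The number of heavy lines is $m\le ne^{-K/4}$. Write $\zeta$ for any quantity that is smaller than every fixed power of $1/K$.

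Let $L^\circ$ be $L$ with its heavy lines set to zero. Subtracting combinations of light lines from heavy lines gives $PLP'=L^\circ$, where $\|P-I\|_2,\|P'-I\|_2\le\zeta$. Thus $\|PWP'-(qL^\circ+N)\|_2\le\zeta s$, and the $r$-th singular values of $W$ and $qL^\circ+N$ differ by at most $\zeta s$. The same holds after a heavy line is deleted.

Split the symmetric dilation of $(qL^\circ+N)/\sqrt{q\bar qn}$ into light and heavy blocks:

$$X=\begin{pmatrix}X^\circ&\Gamma\\ \Gamma^\top&X^\bullet\end{pmatrix}.$$

By the norm bound, $\|X^\bullet\|_2\le\zeta$. The block $X^\circ$ has $r-1$ eigenvalues of order $\sqrt n$ and their negatives, and its other eigenvalues are $O(\sqrt K)$. For $\lambda\in[K/2,2K]$ and heavy $i$, put

$$R(\lambda)=(\lambda-X^\circ)^{-1},\qquad \nu_i(\lambda)=\frac1n\sum_jR_{jj}(\lambda)\frac{\langle a_i,a_j\rangle^2}{\|a_i\|^2},$$

where $j$ runs over the light lines that cross $i$. The spectral decomposition of $X^\circ$ gives $\nu_i=(1+o(1))/\lambda$ and $\nu_i'=-(1+o(1))/\lambda^2$, uniformly. Hence $g_i=\lambda/\nu_i$ satisfies $g_i=(1+o(1))\lambda^2$ and $g_i'=(2+o(1))\lambda$.

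Define $\lambda_i$ by $g_i(\lambda_i)=\|a_i\|^2$, clipped to $[K/2,2K]$. Our line is the one with the largest $\lambda_i$. Since $\max_i\|a_i\|=(1+o(1))K$, both $\lambda_1$ and $\|A_1\|$ are $(1+o(1))K$.

To separate $\lambda_1$ from the other roots, condition on the heavy set, the light vectors $a_j$, the mask on the light block, and the directions of the heavy $a_i$. The heavy weights $\|a_i\|^2$ are then independent $\chi^2_{r-1}$ variables conditioned to exceed $K$, and their hazard rate is at most 1. Given also the maximizing index and all other weights, let $t$ be the second largest root. The maximizer's weight is conditioned only to exceed $g_1(t)$. Therefore

$$\mathbb P(\lambda_1\le t+K^{-2})\le K^{-2}\max g_1'+o(1)=o(1).$$

Now condition on $A$, $B$ and the mask on the light block. For a fixed unit vector $z$, the coordinates of $\Gamma z$ are independent and have subgaussian norm $O(K^2/\sqrt n)$. Apply Hanson–Wright with deviation $e^{-K/10}$ on a net of $9^m$ unit vectors. At any given $\lambda$, this shows that the Schur complement is

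$$\lambda-X^\bullet-\Gamma^\top R\Gamma=\operatorname{diag}\big(\lambda-\|a_i\|^2\nu_i(\lambda)\big)+O(\zeta)$$

in spectral norm. The diagonal entries have derivative at least 1 in $\lambda$. The number of eigenvalues of $X$ above $\lambda$ is $r-1$ plus the number of negative eigenvalues of this complement. Use this count at $\lambda_1\pm K^{-2}/3$, and, with row 1 deleted, at $\lambda_1-2K^{-2}/3$. We obtain

$$\sigma_r(W)=(1+o(1))s,\qquad\sigma_{r+1}(W)\le\sigma_r(W_-)\le(1-cK^{-3})\sigma_r(W).$$

The $r$-th right singular vector $y$ of $W$ is proportional to

$$\big(I-W_-^\top W_-/\sigma_r(W)^2\big)^{-1}(qL_1+N_1).\tag{3.2}$$

Split the right singular vectors of $W_-$ into three groups, with projectors $P_1,P_2,P_3$: the top $r-1$, the others with singular value above $C\sqrt{Kn}$, and the rest. On these groups the inverse in (3.2) is $O(s^2/n^2)$, $O(K^3)$ and $I+O(1/K)$.

Interlacing with the light block gives $\operatorname{rank}P_2\le m$. Given $A,B$, a fixed row of $N$ is independent of the other rows. Hanson–Wright and a union bound over all lines therefore give $\|(P_1+P_2)N_1\|\le\zeta s$. Also $\|L_-(I-P_1)\|_2\lesssim s$, so $\|(I-P_1)L_1\|\lesssim s^2/n$. Thus (3.2) equals $N_1+o(s)$.

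The Gram estimates give $\|N_1\|=(1+o(1))s$ and $\|P_BN_1\|=o(s)$. Hence $y=N_1/s+o(1)$ and $(Wy)_1=(1+o(1))s$. Since $\|Wy\|=(1+o(1))s$, we get $Wyy^\top=e_1N_1^\top+o(s)$. By (3.1) and Lemma 2.2(b) in rank $r-1$, the best rank-$(r-1)$ approximation of $W$ is $qL+o(s)$. This proves the formula for $\Pi(W)$.

Finally, $W=qL+\mathcal P_L^\perp N+o(s)$ gives $\|N\|_2=\sigma_r(W)+o(s)$. □

### 3.3. Convergence to a wrong completion

Let $S$ and $F$ be the observed and the missing positions of row 1. A subscript $S$ or $F$ means restriction followed by extension by zero. For $w$ supported on $F$ with $\|w\|\asymp s$, define

$$Z_w=L+e_1w^\top,\qquad \ell=\|P_B^\perp w\|,\qquad y=P_B^\perp w/\ell,\qquad\mathcal P_w=\mathcal P_{Z_w}.$$

Every $Z_w$ agrees with $L$ on $\Omega$. The Gram estimates give $\ell^2\ge(q-o(1))\|w\|^2$. For $0\le t\le\bar q$, the matrix $Z_w-tL_-$ has column space $\operatorname{span}(A,e_1)$, row space $\operatorname{span}(B,y)$, and $\sigma_r\asymp s$.

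Let $\mathcal U=\operatorname{span}(A_-,u_-)$, $\mathcal V=\operatorname{span}(B_S,B_F,v_S,v_F)$ and $\mathcal T=\{X:P_{\mathcal U}^\perp X_-P_{\mathcal V}^\perp=0\}$. Condition on the mask in one line, apply tangent space sampling to the remaining entries, and take a union bound over lines. This gives, for $X,Y\in\mathcal T$,

$$\langle\mathcal P_\Omega X,Y\rangle=\langle X_{1,S},Y_{1,S}\rangle+q\langle X_-,Y_-\rangle+O_\prec(n^{-1/2})\|X\|\|Y\|.\tag{3.3}$$

Put $\eta=\operatorname{dist}(w,\mathcal V)/s$. A tangent vector $X$ at $Z_w$ is within $O(\eta)\|X\|$ of $\mathcal T$. So (3.3) also holds for such tangent vectors, with error factor $O(\eta)+o(1)$.

Write an iterate as $Z=Z_w-tL_-+D$, where $w=(Z-L)_{1,F}$. Then $D_{1,F}=0$, and the normal part of $D$ is $O(\|D\|^2/s)$ by Lemma 2.2(a). If $\eta$ and $\|D\|/s$ are below a small constant, (3.3) gives $\|\mathcal P_\Omega D\|^2\ge q\|D\|^2/2$, and hence

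$$\|\mathcal P_{\Omega^c}D\|\le(1-q/4)\|D\|.\tag{3.4}$$

**LEMMA 3.2.** *Let $\tilde Z^k$ be the iterates with $E$ replaced by $0$. Then $\tilde Z^k\to Z_{w_*}$, where $w_*=-L_{1,F}+o(s)$. Moreover, with $k_1=\lceil\log^2n\rceil$,*

$$\max_{k\le k_1}\|Z^k-\tilde Z^k\|\prec\sigma/\sqrt n,\qquad\|Z^{k_1}-Z_{w_*}\|\prec\sigma/\sqrt n.$$

*Proof.* For $k\ge1$, let $Y^k=(1-\bar q^{\,k})L_-+e_1L_{1,S}^\top$. Its column space is $\operatorname{span}(A,e_1)$, its row space is $\operatorname{span}(B,N_1)$, and $\sigma_r(Y^k)=(1+o(1))s$. We have

$$Y^k+\mathcal P_\Omega(L-Y^k)=Y^{k+1}+\bar q^{\,k}N_-.$$

Both $\|N\|_2$ and $\|N_1\|$ are $(1+o(1))s$, so $\|N_-N_1\|=o(s^2)$. Together with (3.1), this shows that the tangent part of $N_-$ at $Y^{k+1}$ is $o(s)$. The normal part of $\bar q^{\,k}N_-$ has spectral norm at most $(\bar q+o(1))s$.

Lemma 3.1 says that $\tilde Z^1=Y^1+o(s)$. Lemma 2.2(b) with $b=q/2$ then gives $\tilde Z^k=Y^k+o(s)$ for every fixed $k$. Hence this holds uniformly for $k\le k_0$, for some $k_0\to\infty$ with $k_0\le\log\log n$.

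For $k\ge k_0$, write $\tilde Z^k=Z_w-tL_-+D$ with $t=\bar q^{\,k}$. The matrix to be truncated is $Z_w-\bar qtL_-+\mathcal P_{\Omega^c}D+tN_-$. By (3.4) and Lemma 2.2(c),

$$\max\{\|D^+\|,\|w^+-w\|\}\le(1-q/5)\|D\|+Cts.$$

At step $k_0$ we have $D=o(s)$ and $w=-L_{1,F}+o(s)$, and $L_{1,F}\in\mathcal V$. By induction, $D$ decays geometrically and $w$ moves by $o(s)$ in total. Thus $\|\tilde Z^k-Z_{w_*}\|\lesssim n(1-q/5)^{k-k_0}$. The spectral norms of the truncation residuals after step $k_0$ sum to $o(s)$.

The matrices $\tilde Z^k$ are independent of $(u,v)$. So the projections of $u$ and $v$ onto their column and row spaces are $\prec1$ for all $k\le k_1$. With (3.1), this gives $\|\mathcal P_{\tilde Z^k}\mathcal P_\Omega E\|\prec\sigma/\sqrt n$.

Apply Lemma 2.2 at $\tilde Z^{k+1}$. The perturbation is its own truncation residual, which is normal, plus $\mathcal P_{\Omega^c}(Z^k-\tilde Z^k)+\mathcal P_\Omega E$. As long as $\|Z^k-\tilde Z^k\|\le\sigma$, we get

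$$\|Z^{k+1}-\tilde Z^{k+1}\|\le b_k\big(\|Z^k-\tilde Z^k\|+O_\prec(\sigma/\sqrt n)\big).$$

Part (b) of that lemma gives $b_0\lesssim K^3$, and $b_k\lesssim1$ for $1\le k<k_0$. Part (c) bounds the product of the later factors by $\exp(o(1)+Ck_1\sigma/s)$. The full product is $\prec1$, which completes the proof. □

The first assertion of Lemma 3.2 is Theorem 2.1(iii).

### 3.4. Rotation of the error

Put $\hat v=v/\|v\|$ and $\rho(w)=\langle\hat v,y(w)\rangle$, and let $\rho_*=\rho(w_*)$. The selected line and $w_*$ are independent of $(u,v)$. Replace $(u,v)$ by $(-u,-v)$ if necessary, so that $\rho_*>0$. This choice is independent of $u$, so **$u_1$ is still standard normal**.

Fix $\delta>0$. From now on, constants may depend on $\delta$. We work on an event of probability at least $1-\delta-o(1)$ on which

$$\rho_*\asymp n^{-1/2},\qquad\|\mathcal P_{w_*}\mathcal P_\Omega E\|\lesssim\sigma/\sqrt n,\qquad|u_1|\lesssim1,\qquad|u_1+\Lambda|\asymp1+\Lambda.\tag{3.5}$$

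The second bound follows from Markov's inequality. Indeed, the entries of $uv^\top$ are uncorrelated, so $\mathbb E_{u,v}\|\mathcal P_{w_*}\mathcal P_\Omega(uv^\top)\|^2\le2nr$. The other bounds follow from the tails and the bounded density of the normal law.

Set

$$\bar v=v_F/\|v_F\|,\qquad\theta_0=\frac1{K\sqrt{\bar qn}}=\frac{1+o(1)}{\|w_*\|}.$$

**LEMMA 3.3.** *There is $k_2\prec(s/\sigma)^2$ such that*

$$Z^{k_2}=Z_w+\kappa^{-1}u_-v_F^\top+o(\sigma),\qquad w=\theta_0^{-1}(\bar v+o(1)).$$

*Moreover, $\|Z^k-M\|\gtrsim s$ for all $k\le k_2$.*

*Proof.* Write $Z=Z_w+D$ as above, now with $t=0$. Put $\hat u=u_-/\|u_-\|$ and $X=X(w)=\hat uy^\top$. By (3.1),

$$\mathcal P_\Omega E=q\sigma'\hat u\hat v^\top+J,\qquad\sigma'=\|u_-\|\|v\|/\kappa=(1+o(1))\sigma,\qquad\|J\|_2\prec\sigma/\sqrt n.$$

At $w_*$ we have the sharper bound

$$|\langle J,X(w_*)\rangle|=\frac1{\kappa\|u_-\|}\Big|\sum_jv_j\,y_j(w_*)\sum_{i\ne1}u_i^2\big(\mathbf 1_{(i,j)\in\Omega}-q\big)\Big|\prec\frac\sigma n.$$

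Indeed, the inner sums are $\prec\sqrt n$, and up to its sign $v$ is a Gaussian vector independent of the other variables.

Fix a large constant $C_1$. We follow the iterates from step $k_1$ as long as

$$\tfrac12\le\|w\|/\|w_*\|\le2,\qquad\eta\le c,\qquad\rho\ge\rho_*/2,\qquad\|w-w_*\|\le C_1s\rho.\tag{3.6}$$

Here $\eta$ denotes the largest value of $\operatorname{dist}(w,\mathcal V)/s$ since step $k_1$. Write $\epsilon$ for any quantity of size $O(\eta)+o(1)$. The maps $y$, $\rho$ and $\mathcal P_w$ are Lipschitz in $w$ with constant $O(1/s)$. Therefore (3.5), (3.6) and the bounds on $J$ give

$$\|\mathcal P_w\mathcal P_\Omega E\|\lesssim\sigma\rho,\qquad\langle\mathcal P_\Omega E,X\rangle=(q+o(1))\sigma\rho,\qquad\mathcal P_w\mathcal P_\Omega E=q\sigma\rho X+o(\sigma).$$

We first control $D$. The matrix to be truncated is $W=Z_w+\mathcal P_{\Omega^c}D+\mathcal P_\Omega E$. While $\|D\|\lesssim\sigma$, Lemma 2.2(c) gives

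$$Z^+-Z_w=\mathcal P_w(\mathcal P_{\Omega^c}D+\mathcal P_\Omega E)+o(\|D\|+\sigma\rho).$$

By (3.3), $\mathcal P_w\mathcal P_{\Omega^c}X=\bar qX+\epsilon$. Using (3.3) and (3.4), we obtain

$$\begin{aligned}\|D^+\|&\le(1-q/5)\|D\|+C\sigma\rho,\\ \|D^+-\sigma\rho X\|&\le(1-q/5)\|D-\sigma\rho X\|+\epsilon\sigma,\\ \langle D^+,X\rangle-\sigma\rho&=\bar q\big(\langle D,X\rangle-\sigma\rho\big)+\epsilon(\|D\|+\sigma\rho).\end{aligned}\tag{3.7}$$

For $w$ there is an exact formula. The residual $R=W-Z^+$ satisfies $R^\top Z^+=0$ and $R_{1,F}=w-w^+$. Since $Z^+y^+=\ell^+e_1+D^+y^+$,

$$w^+-w=(R^\top D^+y^+)_F/\ell^+.\tag{3.8}$$

As $\|R\|_2\lesssim\sigma$, both $X$ and $\rho$ change by $O(\sigma\|D^+\|/s^2)$ in one step.

Between steps $k_1$ and $2k_1$, Lemma 3.2 and these estimates give $\|D\|,\|w-w_*\|\prec\sigma/\sqrt n$, which is $o(s\rho_*)$. So (3.6) holds during this period, and the initial values in (3.7) decay to $o(\sigma\rho)$. From step $2k_1$ on, $\rho$ changes by a factor $1+o(1)$ per step, and (3.7) yields

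$$\|D\|\lesssim\sigma\rho,\qquad D=\sigma\rho X+\epsilon\sigma,\qquad\langle D,X\rangle=(1+\epsilon)\sigma\rho.\tag{3.9}$$

Applying (3.1) to $\hat u(P_{\mathcal V}y)^\top$ shows that $\|\mathcal HX\|_2=\epsilon$. Hence $R=q\sigma\hat u(\hat v-\rho y)^\top+\epsilon\sigma$ in spectral norm. On vectors supported on $F$, the gradient of $\rho$ is $(P_B^\perp\hat v-\rho y)_F/\ell$, and $P_B\hat v=o(1)$. With $\omega=w/\|w_*\|$, formula (3.8) becomes

$$\omega^+-\omega=\tau\big(\nabla\rho(\omega)+\epsilon\big),\qquad\tau=q\sigma^2\rho/\|w_*\|^2.\tag{3.10}$$

This is a perturbed Euler scheme for gradient ascent on $\rho$, with steps $\tau=o(1)$. The gradient is bounded and Lipschitz on $1/2\le\|\omega\|\le2$, uniformly in $n$. Consider the arc

$$\omega(\varphi)=-\cos\varphi\,\frac{L_{1,F}}{\|L_{1,F}\|}+\sin\varphi\,\bar v,\qquad0\le\varphi\le\pi/2,$$

which lies in $\mathcal V$. On this arc, the Gram estimates give $\rho=\varrho(\varphi)+o(1)$ and $\nabla\rho=\varrho'(\varphi)\omega'(\varphi)+o(1)$, where

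$$\varrho(\varphi)=\frac{\sqrt{\bar q}\,\sin\varphi}{(q\cos^2\varphi+\sin^2\varphi)^{1/2}}.$$

We have $\varrho'>0$ on $[0,\pi/2)$. So the solution of $\dot\varphi=\varrho'(\varphi)$ from $0$ reaches any fixed $\varphi_1<\pi/2$ in bounded time.

The scheme starts at $\omega(0)+o(1)$, and $\eta$ is at most $o(1)$ plus a constant times its largest past deviation from this solution. The discrete Gronwall inequality shows that the deviation is $o(1)$ up to the angle $\varphi_1$. Consequently $\rho^+-\rho\ge c\tau$ and $\|w^+-w\|\le Cs\tau$, with constants independent of $C_1$. Summing these inequalities shows that (3.6) persists if $C_1$ is large enough in terms of $\varphi_1$.

They also give $\rho^+\ge(1+c\sigma^2/s^2)\rho$. Since $\rho_*\gtrsim n^{-1/2}$, the angle $\varphi_1$ is reached in $O((s/\sigma)^2\log n)$ steps. Let $\varphi_1\to\pi/2$ sufficiently slowly. Then $y=\bar v+o(1)$ and $\rho=\sqrt{\bar q}+o(1)$, and (3.9) gives the stated form. Finally, $\|(Z^k-L)_{1,F}\|\asymp s$ for all $k\le k_2$, while $\|E\|=o(s)$. □

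### 3.5. A valley that extends to infinity

We now use coordinates in which $f$ remains smooth when the error in row 1 becomes infinite. Put

$$Z(\xi,\theta)=\Big(A+\frac\alpha{\sqrt n}\Big)\Big(B+\frac\beta{\sqrt n}\Big)^{\!\top}+\Big(\frac{e_1}\theta+x\Big)\Big(\bar v+\frac z\sigma+\theta h\Big)^{\!\top},\qquad\xi=(\alpha,\beta,x,z,h).$$

The vector $x$ and the columns of $\alpha$ are orthogonal to $\operatorname{span}(A,e_1)$. The vector $z$ is supported on $F$ and orthogonal to $\bar v$. The vector $h$ is supported on $S$, and $\beta$ is unrestricted. Including $\theta$, there are $r(2n-r)$ coordinates, which is the dimension of the manifold of rank-$r$ matrices.

The term containing $1/\theta$ vanishes on $\Omega$. Thus $G=\mathcal P_\Omega(E-\Psi)$, where

$$\Psi=\frac{\alpha B^\top+A\beta^\top}{\sqrt n}+\frac{\alpha\beta^\top}n+e_1h^\top+x\Big(\bar v+\frac z\sigma+\theta h\Big)^{\!\top}.$$

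In particular, $f(\xi,\theta)$ is a polynomial. Define

$$x_0=\kappa^{-1}\|v_F\|\,P^\perp_{[A,e_1]}u,\qquad\xi_0=(0,0,x_0,0,0),\qquad\theta_c=\frac1{q\sigma\sqrt{\bar qn}}.$$

Note that $\theta_0=\Lambda\theta_c$. We work in the box

$$\|\xi-\xi_0\|\le a\sigma,\qquad0\le\theta\le2a'/\sigma,$$

where $a$ is a small constant and $a'$ is a much smaller one. The next lemma is a Lyapunov–Schmidt reduction to the variable $\theta$. Its implied constants do not depend on $a'$.

**LEMMA 3.4.** *In this box the following hold.*

(a) *The Hessian of $f$ in $\xi$ lies between $cI$ and $CI$. The minimizer $\xi(\theta)$ satisfies $\|\xi(\theta)-\xi_0\|\lesssim\sigma(\varepsilon_n+\theta\sigma)$, where $\varepsilon_n\prec n^{-1/2}$.*

(b) *The function $\psi(\theta)=f(\xi(\theta),\theta)$ satisfies $\psi(0)=(q^2+o(1))\sigma^2$ and*

$$\psi'(\theta)=-2q^3\bar q\,\sigma^4\Big[\theta+u_1\theta_c+\big(O(\theta\sigma)+o(1)\big)(\theta+\theta_c)\Big].\tag{3.11}$$

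(c) *For $\theta>0$, the coordinates define a local diffeomorphism into the rank-$r$ manifold, with $\sigma_r(Z)\gtrsim\sigma/a'$ and $\|\dot\xi\|+|\dot\theta|/\theta^2\lesssim\|\dot Z\|$. The excess $\chi=f-\psi(\theta)$ and the gradient size $\gamma=\|\mathcal P_ZG\|$ satisfy*

$$\theta\sigma\sqrt\chi+\theta^2|\psi'|\ \lesssim\ \gamma\ \lesssim\ \sqrt\chi+\theta^2|\psi'|.\tag{3.12}$$

*Proof.* (a) The derivative of $\Psi$ in direction $\dot\xi$ is $\dot\Psi=Q+O(a)\|\dot\xi\|$, where

$$Q=e_1\dot h^\top+\frac{A\dot\beta^\top}{\sqrt n}+\Big[\frac{\dot\alpha B^\top}{\sqrt n}+\dot x\bar v^\top+\frac{x_0\dot z^\top}\sigma\Big]\in\mathcal T.$$

Its first row is $\dot h+o(\|\dot\beta\|)$. The columns of the bracket are orthogonal to $\operatorname{span}(A,e_1)$. We have $\|x_0\|\asymp\sigma$ and $\|P^\perp_{[B,\bar v]}\dot z\|^2\ge(q-o(1))\|\dot z\|^2$. So the norm of the bracket controls $\dot z$, and then also $\dot\alpha$ and $\dot x$. By (3.3), $\|\mathcal P_\Omega\dot\Psi\|\asymp\|\dot\xi\|$.

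The second derivative of $f$ is

$$2\|\mathcal P_\Omega\dot\Psi\|^2-4\big\langle G,\ \dot\alpha\dot\beta^\top/n+\theta\dot x\dot h^\top+\dot x\dot z^\top/\sigma\big\rangle.$$

At $\xi_0$ we have $E-\Psi=E^S+O_\prec(\sigma/\sqrt n)$, where $E^S=\kappa^{-1}u_-v_S^\top$. Thus $\|G\|\lesssim\sigma$ throughout the box, and the part of $G$ in the columns $F$ is $O(a\sigma)$. The inner product is therefore $O(a)\|\dot\xi\|^2$, which proves the Hessian bounds.

At $\xi_0$, $\dot\Psi=Q+\theta x_0\dot h^\top$. The matrix $E^S\in\mathcal T$ is orthogonal to $\dot x\bar v^\top$ and $x_0\dot z^\top$. The Gram estimates and (3.3) then give $|\langle\mathcal P_\Omega E^S,Q\rangle|\prec\sigma n^{-1/2}\|\dot\xi\|$. So $\|\nabla_\xi f(\xi_0,\theta)\|\lesssim\sigma(\varepsilon_n+\theta\sigma)$. Strong convexity gives the bound on $\xi(\theta)$, which is interior because $a'\ll a$.

(b) By (a) and (3.3), $\psi(0)=q\|E^S\|^2+o(\sigma^2)=(q^2+o(1))\sigma^2$. At the minimizer put $g=(G^\top x)_S$. Differentiation in $\theta$ and stationarity in $h$ give the exact identities

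$$\psi'=-2\langle g,h\rangle,\qquad h=\kappa^{-1}u_1v_S-(\beta A_1)_S/\sqrt n+\theta g.$$

By (a) and (3.1), $g=g_0+O(\varepsilon_n+\theta\sigma)\sigma^2$, where

$$g_0=q\sqrt{\bar q/n}\,\sigma^2v_S,\qquad\|g_0\|^2=(q^3\bar q+o(1))\sigma^4,\qquad\kappa^{-1}v_S=\theta_cg_0.$$

Moreover,

$$\|\beta A_1\|/\sqrt n\lesssim K\sigma(\varepsilon_n+\theta\sigma)/\sqrt n=o\big(\sigma^2(\theta+\theta_c)\big).$$

Substitution proves (3.11).

(c) We can write $Z$ as $\operatorname{diag}(n,\dots,n,1/\theta)$ multiplied on both sides by nearly orthonormal frames. Hence $\sigma_r(Z)\gtrsim\min\{n,1/\theta\}\gtrsim\sigma/a'$. The full derivative is

$$\dot Z=\dot\Psi+\dot\theta\,xh^\top+e_1\Big(\frac{\dot z}{\sigma\theta}-\frac{\dot\theta}{\theta^2}\Big(\bar v+\frac z\sigma\Big)\Big)^{\!\top},$$

where $\dot\Psi$ is still the derivative in $\xi$. Estimating the entries on $\Omega$ and on $\{1\}\times F$ separately, we get

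$$\|\dot Z\|\asymp\|\dot\xi\|+\frac{\|\dot z\|}{\sigma\theta}+\frac{|\dot\theta|}{\theta^2}.$$

The dimension count now shows that the map is a local diffeomorphism. By duality,

$$\theta\sigma\|\nabla_\xi f\|+\theta^2|\partial_\theta f|\lesssim\gamma\lesssim\|\nabla_\xi f\|+\theta^2|\partial_\theta f|.$$

By (a), $\|\nabla_\xi f\|\asymp\|\xi-\xi(\theta)\|\asymp\sqrt\chi$. Since $\partial_\theta f=-2x^\top Gh$, we also have $|\partial_\theta f-\psi'|\lesssim\sigma^2\sqrt\chi$. As $\theta\sigma\le1$, (3.12) follows. □

When $u_1<0$, formula (3.11) places a barrier near $\theta=-u_1\theta_c$. The iterates arrive near $\theta_0=\Lambda\theta_c$, and the next lemma shows that they stay on that side of the barrier.

**LEMMA 3.5.** *If $u_1<-\Lambda$, then $\|Z^k\|\to\infty$. If $u_1>-\Lambda$, then $T\gtrsim T_*$, and some iterate with $k\lesssim T_*$ satisfies*

$$\|Z^k-M\|\lesssim\sigma,\qquad f(Z^k)\le(1-c)q^2\sigma^2.\tag{3.13}$$

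*Proof.* We first put the iterates into coordinates. Two rank-$r$ matrices whose distance $d$ is a small multiple of their $\sigma_r$ are joined in the manifold by a path of length $O(d)$. To see this, apply $\Pi$ to the segment between them and use Lemma 2.2(b). By Lemma 3.4(c), such a path lifts as long as it stays in the box, and $\xi$ and $1/\theta$ change by $O(d)$ along the lift.

With $w$ from Lemma 3.3, take $1/\theta=\langle w,\bar v\rangle$, $z=\sigma(\theta w-\bar v)$, $x=x_0$, and the other coordinates zero. This point is within $o(\sigma)$ of $Z^{k_2}$. Hence $Z^{k_2}$ has coordinates with

$$\xi=\xi_0+o(\sigma),\qquad\theta=(1+o(1))\theta_0,\qquad f=(q^2+o(1))\sigma^2,\qquad\chi=o(\sigma^2).$$

Since $f$ does not increase, (3.11) gives $\chi\lesssim(a'\sigma)^2$ at every later iterate in the box. Thus $\|\xi-\xi_0\|\lesssim a'\sigma$ and $\gamma\lesssim a'\sigma$. With $d=\|Z^+-Z\|$, Lemma 2.3 gives

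$$d\le4\gamma,\qquad f-f^+\ge\gamma^2/2\ge\gamma d/8\ge d^2/32.\tag{3.14}$$

As $a'\ll a$, every step lifts until $\theta$ first exceeds $a'/\sigma$. The relative change of $\theta$ in one step is $O(\theta d)$, which is $o(1)$ when $\theta\lesssim\theta_0$.

Next we show that the excess becomes small before $\theta$ moves appreciably. Put $H=\sigma^4\theta_0(\theta_0+\theta_c)=o(\sigma^2)$. By (3.5) and (3.11), there is a constant $c_1>0$ such that, for $|\theta/\theta_0-1|\le c_1$, the derivative $\psi'$ has the sign of $-(u_1+\Lambda)$ and size $\asymp H/\theta_0$. In this range, $\psi(\theta)$ changes by $O(\theta_0Hd)$ per step. While $\chi\ge CH^2/\sigma^2$ with $C$ large, (3.12) and (3.14) therefore give

$$\chi-\chi^+\ge\tfrac12(f-f^+)\gtrsim\max\big\{\theta_0\sigma\sqrt\chi\,d,\ \theta_0^2\sigma^2\chi\big\}.$$

As in the Łojasiewicz length argument, the first bound implies $\sqrt\chi-\sqrt{\chi^+}\gtrsim\theta_0\sigma d$. So the total length of these steps is $o(1/\theta_0)$. The second bound limits their number to $O((s/\sigma)^2\log n)$. Since $H^2/\sigma^2=o(H)$, there is $k_3\prec(s/\sigma)^2$ at which

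$$\theta=(1+o(1))\theta_0,\qquad f=\psi(\theta_0)+o(H).\tag{3.15}$$

Suppose that $u_1<-\Lambda$. Then $\psi'\gtrsim\sigma^4\theta_c$ on $[0,(1+c_1)\theta_0]$. On $[(1+c_1/2)\theta_0,(1+c_1)\theta_0]$, the function $\psi$ exceeds the value of $f$ in (3.15). The iterates cannot enter this interval, because $f\ge\psi(\theta)$, and their steps are too short to jump over it. So they remain in the box forever.

By (3.14), $\gamma\to0$ as $k\to\infty$. By (3.12), $\gamma\gtrsim\theta^2\sigma^4\theta_c$, so $\theta\to0$. The difference $e_1^\top Z\bar v-1/\theta$ is bounded on the box. Hence $\|Z^k\|\to\infty$.

Suppose instead that $u_1>-\Lambda$. If $a'$ is small enough, then

$$-\psi'(\theta)\asymp\sigma^4(\theta+\theta_c)\quad\text{on }[(1-c_1)\theta_0,\ 2a'/\sigma].\tag{3.16}$$

The same barrier argument keeps $\theta$ above $(1-c_1)\theta_0$.

For the lower bound on $T$, consider the steps from $k_3$ until $\theta$ first exceeds $(1+c_1)\theta_0$. Throughout this period, $\|Z-M\|\gtrsim s$ and $f$ decreases by $O(H)$ in total. Thus $\sum d^2\lesssim H$, whereas completing the period requires $\sum d\gtrsim1/\theta_0$. By Cauchy–Schwarz,

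$$T\gtrsim\frac1{\theta_0^2H}\asymp\min\big\{(s/\sigma)^4,\ \sqrt n\,(s/\sigma)^3\big\}\asymp T_*.$$

For the upper bound, put $t_j=2^j(1-c_1)\theta_0$. At step $k_3$ we have $f\le\psi(t_0)$. Once $f\le\psi(t_j)$, we have $\theta\ge t_j$. Each step then lowers $f$ by at least $ct_j^4\sigma^8(t_j+\theta_c)^2$, by (3.12), (3.14) and (3.16). On the other hand, $\psi(t_j)-\psi(t_{j+1})\lesssim\sigma^4t_j(t_j+\theta_c)$. So within

$$O\Big(\frac1{\sigma^4t_j^3(t_j+\theta_c)}\Big)$$

steps, either $f\le\psi(t_{j+1})$ or $\theta>a'/\sigma$. These bounds sum to $O(T_*)$, and $k_3=o(T_*)$.

When $\theta$ first exceeds $a'/\sigma$, we have $\|Z-M\|\lesssim\sigma$ and $\gamma\gtrsim\sigma$, with constants depending on $a'$. By Lemma 2.3, the next iterate satisfies (3.13). □

### 3.6. The final iterations

At distance of order $\sigma$ from $M$, a step is no longer a small perturbation. We use instead that $f$ has fallen below $q^2\sigma^2$, the height of the valley at infinity.

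**LEMMA 3.6.** *Fix $R,c>0$. The following hold uniformly over matrices $Z$ of rank at most $r$ with $\|Z-M\|\le R\sigma$ and $f(Z)\le(1-c)q^2\sigma^2$.*

(a) *$Z$ has rank $r$, and $\|Z-M\|\le C\sqrt{f(Z)}+o(\sigma)$ with $C$ independent of $R$.*

(b) *If $\|\mathcal P_ZG\|=o(\sigma)$, then $f(Z)=o(\sigma^2)$.*

*Proof.* Put $D=Z-M$. Take an orthonormal basis of the sum of the column spaces of $Z$ and $M$, and let $I$ be the set of its rows of norm above $n^{-1/3}$. Define $J$ in the same way from the row spaces. Then $|I|,|J|\le2rn^{2/3}$. In this proof a prime denotes the block $I^c\times J^c$.

If $X,Y$ have their columns and rows in these two sums of spaces, then

$$|\langle\mathcal HX',Y'\rangle|\lesssim\sqrt n\cdot n^{-1/3}\cdot n^{-1/3}\|X\|\|Y\|=o(\|X\|\|Y\|).\tag{3.17}$$

This follows by expanding in the two bases and using $\|\mathcal H(\mathbf 1\mathbf 1^\top)\|_2\lesssim\sqrt n$, as in [3]. The entry bounds and Gram estimates give $\sigma_r(M')=(1+o(1))\sigma$ and

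$$M_{I,:}=P_1M_{I^c,:},\qquad M_{:,J}=M_{:,J^c}P_2$$

for some matrices $P_1,P_2$ of norm $o(1)$.

(a) By (3.17), $\|D'\|^2\le f/q+o(\sigma^2)\le(1-c+o(1))q\sigma^2$. Hence $\sigma_r(Z')\gtrsim\sigma$. Also, the principal angles $\varphi$ between the row spaces of $Z'$ and $M'$ satisfy $\sin^2\varphi\le(1-c/2)q$.

A unit vector in the row space of $M'$ has norm $\sqrt q+o(1)$ on the observed positions of any given row. A unit vector at angle $\varphi$ from it therefore has norm at least

$$\sqrt q\cos\varphi-\sqrt{\bar q}\sin\varphi-o(1)\gtrsim1$$

on those positions. The rows of $Y_1=Z_{I,J^c}-P_1Z'$ lie in the row space of $Z'$, and $Y_1=D_{I,J^c}+o(\sigma)$. It follows that $\|Y_1\|\lesssim\sqrt f+o(\sigma)$. The same holds for $Y_2=Z_{I^c,J}-Z'P_2$.

Since $\operatorname{rank}Z=\operatorname{rank}Z'$, we have $Z_{I,J}=Z_{I,J^c}(Z')^\dagger Z_{I^c,J}$. Hence $D_{I,J}=Y_1(Z')^\dagger Y_2+o(\sigma)$. All four blocks of $D$ are now bounded as claimed, and $R$ enters only the $o(\sigma)$ terms.

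(b) Let $V$ be the row space of $Z$. Then $D_{I,:}P_V^\perp=P_1D_{I^c,:}P_V^\perp=o(\sigma)$. Test $G$ against the tangent vector that equals $DP_V$ on the rows $I$ and vanishes elsewhere. This gives $\|G_{I,:}\|^2=o(\sigma^2)$. Likewise $\|G_{:,J}\|^2=o(\sigma^2)$.

Next test $G$ against $Y=Z_{:,J^c}(Z')^\dagger D_{I^c,:}$. This matrix is tangent at $Z$, and $\|Y\|\lesssim\sigma$ by the bound on $Y_1$. Its block $Y'$ is the projection of $D'$ onto the column space of $Z'$. By (3.17), that projection is $o(\sigma)$. The same holds for the row space. Therefore

$$M'=Z'-\mathcal P_{Z'}^\perp D'+o(\sigma).$$

Since $M'$ has rank $r$, the smaller of $\sigma_r(Z')$ and $\|\mathcal P_{Z'}^\perp D'\|_2$ is $o(\sigma)$. As $\sigma_r(Z')\gtrsim\sigma$ and $D'$ has bounded rank, $D'=o(\sigma)$. Hence $f=o(\sigma^2)$. □

*Proof of Theorem 2.1(ii).* Work on the event (3.5). If $u_1<-\Lambda$, the iterates diverge by Lemma 3.5.

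If $u_1>-\Lambda$, start from the iterate in (3.13). All later steps have length at most $2\sigma$. Choose $R>C+3$, with $C$ from Lemma 3.6(a), so large that this iterate is within $R\sigma$ of $M$. By induction, Lemma 3.6 applies to every later iterate.

By Lemma 3.6(b), for each $c_2>0$ there is $c_3>0$ such that, for large $n$, $f\ge c_2\sigma^2$ implies $\gamma\ge c_3\sigma$. Lemma 2.3 then gives $f<c_2\sigma^2$ after a bounded number of steps. For small $c_2$, Lemma 3.6(a) places this iterate in the neighborhood of Proposition 2.4(a). Thus $Z^k\to M$, and the tolerance $1/\kappa=\sigma/n$ is reached in $O(\log n)$ further steps. Together with Lemma 3.5, this gives $T\asymp T_*$.

The variable $u_1$ is standard normal, and the excluded event has probability at most $\delta+o(1)$. Since $\delta$ is arbitrary, both probability formulas follow. □

## 4. Conclusion

We have determined the behavior of alternating minimization on Gaussian matrices with one weak component. Near $\kappa=\sqrt n$, the first step selects a spurious direction and the method becomes polynomially slow. Near $\kappa=n/\sqrt{\log n}$, this error can become permanent, and the probability of divergence rises from $0$ to $1/2$ along a normal distribution function. In particular, random sampling and incoherence cannot replace the restricted isometry assumption in the boundedness result of [18].

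The failure is hard to detect from the observed entries. On a divergent run, the relative squared residual used as the stopping test in [18] settles at only $(1+o(1))q/((r-1)\kappa^2)$.

The theorem does not cover a polylogarithmic window around $\kappa=\sqrt n$, and it assumes a fixed rank, a fixed sampling ratio and a single weak component. Sparse sampling and several weak components remain open.
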